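# Improved estimation of any number of ordered scale or location parameters by isotonic estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ordered normal means, isotonic regression improves on the sample mean at every coordinate. For exponential and other non-normal populations, comparable results have been largely confined to two populations or to an extreme parameter. We prove three such results for any number of populations and every coordinate. First, for location or scale families with monotone likelihood ratio and any bowl-shaped loss, a max–min of pooled equivariant estimators improves on the best equivariant estimator. This covers all positive powers of ordered exponential scale parameters. Second, the restricted maximum likelihood estimator of each ordered gamma scale has stochastically smaller entropy loss than the unrestricted one. For exponential samples, its mean squared error is also never larger. Third, under any symmetric log-concave error law and for arbitrary sample sizes, isotonic least squares has stochastically smaller absolute error than the sample mean. Exact risk calculations show that the second and third results are sharp.

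## 1. Introduction

When components are tested at several stress levels, their mean lifetimes can often be ranked before any data are collected. The standard way to use such a ranking is to pool neighbouring samples whose estimates violate it, which leads to isotonic regression (Robertson, Wright and Dykstra, 1988). A projection argument shows that pooling reduces the total weighted squared error. It does not show that the estimate at one given stress level improves.

For normal means the componentwise question is settled. Lee (1981) proved that isotonic regression reduces the mean squared error of every component. Kelly (1989) proved that it makes each absolute error stochastically smaller. Hwang and Peddada (1994) extended this to elliptical errors and to other order restrictions. They also treated scale parameters, and found that universal domination by the restricted maximum likelihood estimator (MLE) fails for the largest one.

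Two non-normal populations have been studied by Kushary and Cohen (1989), Kaur and Singh (1991), Chang and Shinozaki (2002) and Garg and Misra (2023), among others. For several exponential populations, Vijayasree, Misra and Singh (1995) and Kayal and Patra (2023) improved the usual estimators under particular losses by the method of Brewster and Zidek (1974). Kubokawa and Saleh (1994) considered the smallest of several parameters under a general loss. Oono and Shinozaki (2005) gave isotonic estimators of ordered normal variances with smaller entropy or quadratic risk. Soloff, Guntuboyina and Pitman (2019) obtained distribution-free identities for isotonic regression when all means are equal.

Our starting point is Mondal (2026), who estimates powers of two ordered exponential scales under a general convex loss. The basic Stein-type estimators in that paper take the minimum, or the maximum, of a one-sample estimator and a pooled estimator. With three or more populations, an interior parameter is pulled in both directions and the pooled block is random at both ends. To our knowledge, the theorems of Lee and Kelly have not been extended to this situation for gamma scales or for general log-concave errors.

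Let $X_{j1},\dots,X_{jp_j}$, $j=1,\dots,m$, with $m\ge2$ and $p_j\ge 2$, be independent samples from the densities $\sigma_j^{-1}e^{-(x-\mu_j)/\sigma_j}$, $x>\mu_j$. The statistics
$$X_j=\min_rX_{jr},\qquad S_j=\sum_r(X_{jr}-X_j)\sim \mathrm{Gamma}(\alpha_j,\sigma_j),\quad \alpha_j=p_j-1,$$
are independent and sufficient. Except in Section 2.1 we use only the $S_j$, and we allow arbitrary shapes $\alpha_j>0$. This also covers exponential samples with known locations, and normal variances.

We fix $i$ and assume only that
$$\sigma_j\le\sigma_i\quad(j<i),\qquad \sigma_j\ge\sigma_i\quad(j>i).\tag{1.1}$$
The simple order $\sigma_1\le\dots\le\sigma_m$ gives (1.1) for every $i$. Any partial order gives it after the populations not comparable with $i$ are discarded and the rest relabelled, as in Hwang and Peddada (1994). Put
$$A_{ab}=\sum_{j=a}^b\alpha_j,\qquad S_{ab}=\sum_{j=a}^bS_j .$$
In all maxima and minima, $a$ ranges over $1,\dots,i$ and $b$ over $i,\dots,m$.

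For $k>0$ we estimate $\sigma_i^k$ under the loss $L(\delta/\sigma_i^k)$, subject to the following conditions. The second is used only in Section 2.

- **(A1)** $L$ is nonincreasing on $(0,1]$, nondecreasing on $[1,\infty)$, continuous at $1$ with $L(1)=0$, and not identically zero.
- **(A2)** For $A\ge\alpha_i$ and $V_A\sim\mathrm{Gamma}(A,1)$, the function $d\mapsto EL(dV_A^k)$ has a unique minimizer $d(A)\in(0,\infty)$.

The best affine equivariant estimator (BAEE) of $\sigma_i^k$ is then $d(\alpha_i)S_i^k$.

**Example 1.1.**

(i) For the quadratic loss $L_1(x)=(x-1)^2$, $d(A)=\Gamma(A+k)/\Gamma(A+2k)$.

(ii) For the entropy loss $L_2(x)=x-\ln x-1$, $d(A)=\Gamma(A)/\Gamma(A+k)$.

(iii) For the symmetric loss $L_3(x)=x+1/x-2$ and $\alpha_i>k$, $d(A)=\{\Gamma(A-k)/\Gamma(A+k)\}^{1/2}$.

Section 2 reduces the two-sided problem to two one-sided problems and derives the improvement under a general loss (Theorem 2.2). Section 3 proves the gamma analogues of the theorems of Kelly and Lee (Theorems 3.2 and 3.3). Section 4 proves Kelly's theorem for all symmetric log-concave errors (Theorem 4.2). Section 5 shows that the results of Sections 3 and 4 are sharp.

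## 2. Improved estimation of $\sigma_i^k$

Taking logarithms turns a scale problem into a location problem with loss $\rho(t)=L(e^{kt})$, so we work with location parameters. There are measures $\nu_+$ on $(0,\infty)$ and $\nu_-$ on $(-\infty,0)$ such that $d\rho=d\nu_+-d\nu_-$ and, except at the countably many jumps of $\rho$,
$$\rho(y)=\int 1\{y>t\}\,d\nu_+(t)+\int1\{y<t\}\,d\nu_-(t).\tag{2.1}$$

For a vector $y$, the notation $y+t$ means that $t$ is added to every coordinate. A statistic is *equivariant* if $\delta(y+t)=\delta(y)+t$. Each level set of such a statistic meets each line $\{y+t:t\in\mathbb R\}$ once, and so is Lebesgue null. Hence ties, and the values of $\rho$ at its jumps, can be ignored.

In the next lemma the true parameter is $0$. The vectors $U$, $V$ and $W$ stand for the data below, at and above population $i$. Either $U$ or $W$ may be absent.

**Lemma 2.1.** *Let $U,V,W$ be independent random vectors with densities. Let $\delta_0(v)$ and $\delta(u,v,w)$ be equivariant, with $\delta$ nondecreasing in every coordinate of $u$ and $w$ and with $E\rho(\delta_0)<\infty$. For fixed $u$ and $w$ define*
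$$P_u(t)=\Pr\{\delta(u,V-t,W-t)<0<\delta_0(V-t)\},$$
$$Q_w(t)=\Pr\{\delta_0(V-t)<0<\delta(U-t,V-t,w)\}.$$
*Suppose that, for all $u$ and $w$,*
$$\int P_u\,d\nu_-\le\int P_u\,d\nu_+,\qquad \int Q_w\,d\nu_+\le\int Q_w\,d\nu_- .\tag{2.2}$$
*Then $E\rho(\delta)\le E\rho(\delta_0)$. The inequality is strict if one of the inequalities (2.2) is strict on a set of values of $U$, respectively $W$, of positive probability.*

**Proof.** Put $P(t)=\Pr(\delta<t<\delta_0)$ and $Q(t)=\Pr(\delta_0<t<\delta)$. By equivariance,
$$P(t)=\Pr\{\delta(U-t,V-t,W-t)<0<\delta_0(V-t)\}.$$
Replacing $U-t$ by $U$ makes this event smaller if $t>0$ and larger if $t<0$. By independence, $P(t)\ge EP_U(t)$ for $t>0$ and $P(t)\le EP_U(t)$ for $t<0$. Therefore
$$\int P\,d\nu_-\le E\int P_U\,d\nu_-\le E\int P_U\,d\nu_+\le\int P\,d\nu_+\le E\rho(\delta_0).$$
Replacing $W-t$ by $W$ in the event defining $Q(t)$ gives, in the same way,
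$$\int Q\,d\nu_+\le E\int Q_W\,d\nu_+\le E\int Q_W\,d\nu_-\le\int Q\,d\nu_-\le E\rho(\delta_0).$$
All these terms are thus finite. Since $\Pr(\delta>t)-\Pr(\delta_0>t)=Q(t)-P(t)$, formula (2.1) yields
$$E\rho(\delta)-E\rho(\delta_0)=\int(Q-P)\,d\rho.\tag{2.3}$$
The two chains show that this is nonpositive, and that it is negative under the stated condition. ∎

We now construct the estimator. Let $Y_j\in\mathbb R^{n_j}$, $j=1,\dots,m$, be independent. Let $f_j(y)=\prod_rf_{jr}(y_r)$, where each $f_{jr}$ is a positive log-concave density on $\mathbb R$. We impose the following order condition.

- **(O)** $Y_j$ has a density $g_j$, and $g_i(y)=f_i(y-\theta)$. The ratio $g_j(y)/f_j(y-\theta)$ is nondecreasing in each coordinate for $j>i$, and nonincreasing in each coordinate for $j<i$.

By log-concavity, (O) holds if $g_j(y)=f_j(y-\theta_j)$ with $\theta_i=\theta$ and the $\theta_j$ ordered as in (1.1).

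Write $f_{ab}=\prod_{j=a}^bf_j$ and $g_{ab}=\prod_{j=a}^bg_j$, and define
$$\Psi^\pm_{ab}(y)=\int\frac{f_{ab}(y+t)}{f_{ab}(y)}\,d\nu_\pm(t),\qquad M_{ab}(y)=\inf\{\tau:\Psi^+_{ab}(y-\tau)\ge\Psi^-_{ab}(y-\tau)\}.$$
We assume that $M_{ab}$ is finite for $a\le i\le b$.

By log-concavity, $\Psi^+_{ab}$ is nonincreasing and $\Psi^-_{ab}$ is nondecreasing in each coordinate. Hence the set defining $M_{ab}$ is a half-line, and $M_{ab}$ is equivariant and nondecreasing in each coordinate. By (2.1),
$$\int\rho(\tau-\eta)f_{ab}(y-\eta)\,d\eta=\int_{-\infty}^\tau (f_{ab}\Psi_{ab}^+)(y-s)\,ds+\int_\tau^\infty (f_{ab}\Psi_{ab}^-)(y-s)\,ds ,$$
and this is minimized at $\tau=M_{ab}(y)$. Thus $M_{ab}$ is the best equivariant (Pitman) estimator computed as if populations $a,\dots,b$ shared one parameter. The same formula shows that $M_{ab}$ is finite whenever there is a unique minimizer.

Set
$$\underline\delta=\max_a\min_bM_{ab},\qquad \overline\delta=\min_b\max_aM_{ab},\qquad \delta_i=\operatorname{median}\{\underline\delta,\ M_{ii},\ \overline\delta\}.\tag{2.4}$$
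Since $\underline\delta\le\overline\delta$, the estimator $\delta_i$ is the point of $[\underline\delta,\overline\delta]$ nearest to $M_{ii}$.

**Theorem 2.2.** *Under (O),*
$$E\rho(\delta_i-\theta)\le E\rho(M_{ii}-\theta).$$
*The inequality is strict if the right side is finite, the $f_{jr}$ are strictly log-concave, and $\theta$ lies strictly between $\delta_i$ and $M_{ii}$ with positive probability.*

**Proof.** We may assume that $\theta=0$ and that the right side is finite. Apply Lemma 2.1 with $U=(Y_j)_{j<i}$, $V=Y_i$, $W=(Y_j)_{j>i}$, $\delta=\delta_i$ and $\delta_0=M_{ii}$.

Fix $u$. The event $\delta_i<0<M_{ii}$ occurs exactly when $M_{ii}>0$ and $\max_aM_{ab}<0$ for some $b>i$. Split it according to the least such $b$. The part with index $b$ is a condition $(y_i,\dots,y_b)\in N_b$ that involves no later coordinate. Hence
$$P_u(t)=\sum_{b>i}\int_{N_b}g_{ib}(y+t)\,dy .$$
On $N_b$ we have $M_{ib}<0$, and so $\Psi^+_{ib}\ge\Psi^-_{ib}$. By (O),
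$$g_{ib}(y+t)\ge g_{ib}(y)\frac{f_{ib}(y+t)}{f_{ib}(y)}\qquad(t>0),$$
and the reverse inequality holds for $t<0$. Consequently
$$\int P_u\,d\nu_+\ge\sum_{b>i}\int_{N_b}g_{ib}\Psi^+_{ib}\ge\sum_{b>i}\int_{N_b}g_{ib}\Psi^-_{ib}\ge\int P_u\,d\nu_- .\tag{2.5}$$

Next fix $w$. The event $M_{ii}<0<\delta_i$ occurs exactly when $M_{ii}<0$ and $\min_bM_{ab}>0$ for some $a<i$. Splitting it according to the greatest such $a$ gives conditions $(y_a,\dots,y_i)\in N'_a$. On $N'_a$ we have $M_{ai}>0$, and so $\Psi^+_{ai}<\Psi^-_{ai}$. Since $g_{ai}/f_{ai}$ is nonincreasing,
$$\int Q_w\,d\nu_+\le\sum_{a<i}\int_{N'_a}g_{ai}\Psi^+_{ai}\le\sum_{a<i}\int_{N'_a}g_{ai}\Psi^-_{ai}\le\int Q_w\,d\nu_- .\tag{2.6}$$
This proves (2.2).

For strictness, note that all terms of (2.5) and (2.6) are at most $E\rho(M_{ii})<\infty$. The middle inequality of (2.6) is strict when $Q_w(0)>0$. Finiteness of $M_{ib}$ forces $\nu_+\ne0$. So under strict log-concavity, if $M_{ib}(y)<\tau<0$ and $\Psi^+_{ib}(y)<\infty$, then
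$$\Psi^+_{ib}(y)>\Psi^+_{ib}(y-\tau)\ge\Psi^-_{ib}(y-\tau)\ge\Psi^-_{ib}(y).$$
Thus the middle inequality of (2.5) is strict when $P_u(0)>0$. By hypothesis $EP_U(0)+EQ_W(0)>0$, and Lemma 2.1 completes the proof. ∎

The comparison on a single block in (2.5) is the monotone likelihood ratio argument of Stein (1964) and Brewster and Zidek (1974). Minima of nested pooled estimators were used by Gelfand and Dey (1988). Lemma 2.1 is what allows pooling on both sides at once.

**Corollary 2.3.** *Assume (1.1), (A1) and (A2). The risk of*
$$\delta_i^*=\operatorname{median}\Big\{\max_a\min_b d(A_{ab})S_{ab}^k,\ \ d(\alpha_i)S_i^k,\ \ \min_b\max_a d(A_{ab})S_{ab}^k\Big\}\tag{2.7}$$
*is nowhere larger than that of the BAEE. If $d(\cdot)$ is strictly decreasing, as it is in Example 1.1, the risk is strictly smaller at every parameter point.*

**Proof.** Take $Y_j=\ln S_j$ and $\theta_j=\ln\sigma_j$. The density $f_j(y)=\exp(\alpha_jy-e^y)/\Gamma(\alpha_j)$ is strictly log-concave. The integral minimized by $M_{ab}$ is proportional to $EL(e^{k\tau}V_{A_{ab}}^k/S_{ab}^k)$, so $e^{kM_{ab}}=d(A_{ab})S_{ab}^k$. Theorem 2.2 gives the first claim.

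The estimator $\delta_i^*$ differs from the BAEE when $i>1$ and $S_1$ is large. If $d$ is strictly decreasing, it also differs when $i=1$ and $S_2$ is small. By rescaling and continuity, $\sigma_i^k$ lies strictly between the two estimators on a nonempty open set of data, which has positive probability. ∎

**Example 2.1.**

(i) For $m=2$, (2.7) gives the estimators $\delta_{11}$ and $\delta_{21}$ of Mondal (2026).

(ii) For $k=1$ and quadratic loss, $\delta_i^*=\max_a\min_bS_{ab}/(A_{ab}+1)$.

(iii) For $k=1$ and entropy loss, $\delta_i^*=\max_a\min_bS_{ab}/A_{ab}$.

In (ii) and (iii) the max–min equals the min–max, since both are formulas for a weighted isotonic regression.

**Remark 2.1.** Theorem 2.2 applies to logistic, Laplace and Gumbel locations, and to Weibull, lognormal and Lomax scales with known shapes. The family may change from one population to the next. For normal samples with known variances and even $\rho$, $M_{ab}$ is the weighted mean, and the theorem gives a new proof of Kelly's inequality.

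### 2.1. Double shrinkage improved estimators

When the $\mu_j$ are unknown, the sample minima carry further information about the scales. Let $J=\{j\ge i:X_j>0\}$. Append the statistics $p_jX_j$, $j\in J$, to the list $S_1,\dots,S_m$ in increasing order of $j$, and assign each the shape $1$.

**Corollary 2.4.** *Under (1.1), (A1) and (A2), the estimator (2.7) computed from the extended list has risk nowhere larger than that of the BAEE, for all real $\mu_1,\dots,\mu_m$.*

**Proof.** Condition on $J$. The listed statistics remain independent, and the laws of the $S_j$ are unchanged. For $j\in J$, the statistic $p_jX_j$ has density proportional to $e^{-x/\sigma_j}1\{x>\max(p_j\mu_j,0)\}$. Its ratio to $e^{-x/\sigma_i}$ is nondecreasing because $\sigma_j\ge\sigma_i$. So (O) holds for the logarithms, and Theorem 2.2 applies conditionally. ∎

## 3. Improved estimation of $\sigma_i$ by restricted maximum likelihood

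Under the simple order, the unrestricted and restricted MLEs based on $S_1,\dots,S_m$ are
$$\tilde\sigma_i=\frac{S_i}{\alpha_i},\qquad \hat\sigma_i=\max_a\min_b\frac{S_{ab}}{A_{ab}}$$
(Robertson, Wright and Dykstra, 1988, Section 1.5). Neither depends on the loss. We compare them under (1.1). Put $\kappa_j=\min(\alpha_j,1)$.

**Theorem 3.1.** *Let $L$ satisfy (A1), with $EL(\tilde\sigma_i/\sigma_i)<\infty$. Suppose that the following integrals converge absolutely and satisfy*
$$\int_0^\infty x^{A_{ib}}e^{-A_{ib}x}\,dL(x)\ge0\qquad(b>i),\tag{3.1}$$
$$\int_0^\infty x^{A_{ai}-\kappa_a}e^{-A_{ai}x}\,dL(x)\le0\qquad(a<i).\tag{3.2}$$
*Then $EL(\hat\sigma_i/\sigma_i)\le EL(\tilde\sigma_i/\sigma_i)$ under (1.1). Equality holds if and only if $i=m$, $\sigma_1=\dots=\sigma_m$, $\alpha_1=\dots=\alpha_{m-1}=1$, and all the integrals (3.2) vanish.*

**Proof.** Take $\sigma_i=1$ and write $\lambda_j=1/\sigma_j$. We use Lemma 2.1 on the original scale, where subtraction of $t$ becomes division by $x=e^t$. As a function of $x$, the density of $S_j/x$ at $y_j$ is proportional to $x^{\alpha_j}e^{-\lambda_jxy_j}$. At a data point $y$, the sign of $\hat\sigma_i-1$ is the sign of
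$$\max_a\sum_{j=a}^{i-1}(y_j-\alpha_j)+(y_i-\alpha_i)+\min_b\sum_{j=i+1}^b(y_j-\alpha_j),\tag{3.3}$$
where empty sums are zero.

We shall use the following consequence of (A1). If $\omega>0$ is $|dL|$-integrable and $h>0$ is nondecreasing, then
$$\int h\omega\,dL\ge h(1)\int\omega\,dL .\tag{3.4}$$
The inequality is reversed for nonincreasing $h$, and it is strict for strictly monotone $h$.

*The first inequality of (2.2).* Fix $u$, and let $s\ge0$ be the first term of (3.3). The event defining $P_u$ is that $y_i>\alpha_i$ and $\sum_{j=i}^b(y_j-\alpha_j)<-s$ for some $b>i$. Splitting at the least such $b$ gives
$$P_u(x)=\sum_{b>i}\int_{N_b}C_b(y)\,x^{A_{ib}}e^{-A_{ib}x}\exp\Big\{x\Big(A_{ib}-\sum_{j=i}^b\lambda_jy_j\Big)\Big\}\,dy ,$$
where $C_b>0$ and $N_b$ do not depend on $x$. On $N_b$ we have $\sum\lambda_jy_j\le\sum y_j<A_{ib}$, so the last factor is strictly increasing in $x$. Now (3.1) and (3.4) give the required inequality.

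If $i<m$ and $s=0$, the set $N_{i+1}$ has positive measure and the inequality is strict. The event $s=0$ has positive probability.

*The second inequality of (2.2).* Fix $w$, and now let $-s\le0$ be the last term of (3.3). The event defining $Q_w$ is that $y_i<\alpha_i$ and $\sum_{j=a}^i(y_j-\alpha_j)>s$ for some $a<i$. Split it at the greatest such $a$. The part with index $a$ consists of a condition $(y_{a+1},\dots,y_i)\in N'_a$ together with
$$y_a>z_a:=s+A_{ai}-\sum_{j=a+1}^iy_j .$$
On $N_a'$ the sum over $j=a+1,\dots,i$ of $y_j-\alpha_j$ is at most $s$, so $z_a\ge\alpha_a>0$.

The survival function of $\mathrm{Gamma}(\alpha_a,1)$ is
$$\frac{e^{-z}}{\Gamma(\alpha_a)}\int_0^\infty(z+r)^{\alpha_a-1}e^{-r}\,dr=:z^{\alpha_a-\kappa_a}e^{-z}R_a(z).\tag{3.5}$$
The function $R_a$ is constant if $\alpha_a=1$. Otherwise it is strictly decreasing, being a mixture of the functions $(1+r/z)^{\alpha_a-1}$ if $\alpha_a>1$ and of $(z+r)^{\alpha_a-1}$ if $\alpha_a<1$. Integrating out $y_a$ gives
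$$Q_w(x)=\sum_{a<i}\int_{N'_a}C'_a(y)\,x^{A_{ai}-\kappa_a}e^{-A_{ai}x}\,\big[e^{-xB_a(y)}R_a(\lambda_az_ax)\big]\,dy,\tag{3.6}$$
where $C'_a>0$ does not depend on $x$ and
$$B_a(y)=\lambda_az_a+\sum_{j=a+1}^i\lambda_jy_j-A_{ai}\ge s\ge0 .$$
The bracket in (3.6) is nonincreasing in $x$. So (3.2) and (3.4) give the required inequality.

Lemma 2.1 now proves the risk inequality, and shows that it is strict for $i<m$. If $i=m$, then $P\equiv0$ and $s=0$ in (3.6), and by (2.3) the risk difference is the $dL$-integral of (3.6). Each $N_a'$ has positive measure. Hence the difference vanishes exactly when all the brackets are constant and all the integrals (3.2) vanish. The brackets are all constant exactly when $\alpha_a=\lambda_a=1$ for every $a<m$. ∎

For $r>0$, let $x_-(r)<1<x_+(r)$ be the two solutions of $L_2(x)=r$.

**Theorem 3.2.** *Under (1.1), for all shapes $\alpha_j>0$ and all $r>0$,*
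$$\Pr\{L_2(\hat\sigma_i/\sigma_i)>r\}<\Pr\{L_2(\tilde\sigma_i/\sigma_i)>r\}.$$

**Proof.** Apply Theorem 3.1 with $L=1\{L_2>r\}$. The measure $dL$ has mass $1$ at $x_+(r)$ and mass $-1$ at $x_-(r)$. The function
$$x^Ae^{-Ax}=e^{-A}e^{-AL_2(x)}\tag{3.7}$$
takes equal values at these two points. So (3.1) holds with equality, and the factor $x^{-\kappa_a}$ makes (3.2) strict. ∎

**Remark 3.1.** The likelihood ratio interval for $\sigma_i$ based on $S_i$ is $[\tilde\sigma_i/x_+(r),\ \tilde\sigma_i/x_-(r)]$. It is the shortest unbiased interval of Tate and Klett (1959). By Theorem 3.2, replacing $\tilde\sigma_i$ by $\hat\sigma_i$ keeps the ratio of its endpoints and strictly raises its coverage at every parameter point. Raising the endpoints to the power $k$ gives the same conclusion for $\sigma_i^k$.

**Theorem 3.3.** *Suppose that (1.1) holds and that $\alpha_j\ge1$ for $j<i$, as is always the case for exponential samples. Then for $0<\gamma\le2$,*
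$$E|\hat\sigma_i-\sigma_i|^\gamma\le E|\tilde\sigma_i-\sigma_i|^\gamma .$$
*Equality holds if and only if $\gamma=2$, $i=m$, $\sigma_1=\dots=\sigma_m$ and $\alpha_1=\dots=\alpha_{m-1}=1$.*

**Proof.** For $0<s<1$ we have $\ln\frac{1+s}{1-s}>2s$, that is, $L_2(1+s)<L_2(1-s)$. By (3.7), pairing $1+s$ with $1-s$ shows that (3.1) holds for every loss that is a nondecreasing function of $|x-1|$. The same inequality gives $x_+(r)-1>1-x_-(r)$.

For $L(x)=|x-1|^\gamma$, substitute $r=L_2(x)$ on each side of $1$. This gives
$$\int_0^\infty x^{A-1}e^{-Ax}\,dL(x)=\gamma e^{-A}\int_0^\infty e^{-Ar}\big[(x_+(r)-1)^{\gamma-2}-(1-x_-(r))^{\gamma-2}\big]\,dr .\tag{3.8}$$
The right side has the sign of $\gamma-2$. Since $\kappa_a=1$ for $a<i$, Theorem 3.1 applies. ∎

## 4. On improved estimation of ordered locations using least squares

For non-normal errors, the estimator of Theorem 2.2 depends on the error density. We now show that ordinary isotonic least squares, which does not, also has Kelly's property. The main step is an inequality for random walks.

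We use three standard facts about a positive log-concave density $f$ (Karlin, 1968; Saumard and Wellner, 2014). Its convolution powers $f^{*a}$ are log-concave. Its survival function $\bar F$ is log-concave. Finally,
$$f(x-t)f(x'-t')\ge f(x-t')f(x'-t)\qquad(x<x',\ t<t').\tag{4.1}$$

**Lemma 4.1.** *Let $\varepsilon_1,\varepsilon_2,\dots$ be independent with a common even, positive, log-concave density $f$. Write $\Pr_c$ for the law of the walk $T_l=\varepsilon_1+\dots+\varepsilon_l+lc$, $T_0=0$. Let $N\ge1$, let $H$ be a finite set of integers greater than $N$, and let $s_l\ge0$ for $l\in H$. Then the event*
$$\mathcal E=\{T_N>0,\ \text{and } T_l<-s_l\text{ for some }l\in H\}$$
*satisfies $\Pr_c(\mathcal E)\le\Pr_{-c}(\mathcal E)$ for every $c>0$.*

**Proof.** *Step 1: reduction to one excursion.* For $0\le a<N<b$, let
$$\mathcal E_{ab}=\{T_a\le0,\ T_{a+1}>0,\dots,T_{b-1}>0,\ T_b<0\}.$$
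These events are disjoint and cover $\mathcal E$ up to a null set. By the Markov property,
$$\Pr\nolimits_c(\mathcal E)=\sum_{a,b}E_c\big[1_{\mathcal E_{ab}}\,h_{b,c}(-T_b)\big],$$
where $h_{b,c}(z)=\Pr_c\{T_l-T_b<z-s_l\text{ for some }l\in H,\ l\ge b\}$. This function is nondecreasing in $z$, and $h_{b,c}\le h_{b,-c}$. It therefore suffices to prove that
$$\Pr\nolimits_c(\mathcal E_{ab},\,T_b<-z)\le\Pr\nolimits_{-c}(\mathcal E_{ab},\,T_b<-z)\qquad(z\ge0).\tag{4.2}$$

Fix $a,b,z$ and put $n=b-a\ge2$. For either sign of $c$, define
$$\varphi_{c,n-1}(t)=1\{t>-(n-1)c\}\,\bar F(t+nc+z),$$
$$\varphi_{c,l}(t)=1\{t>-lc\}\int f(x-t)\varphi_{c,l+1}(x)\,dx\qquad(1\le l\le n-2),$$
and set $\varphi_c=\varphi_{c,1}$. Conditioning on $T_{a+1}-c=t$ gives
$$\Pr\nolimits_c(\mathcal E_{ab},\,T_b<-z)=\int g_c(t)\varphi_c(t)\,dt .$$
Here $g_c=f$ if $a=0$, and $g_c(t)=\int_0^\infty f(t+x)f^{*a}(x+ac)\,dx$ if $a\ge1$.

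*Step 2: time reversal.* Let $Z(c)=\int\bar F(t+z)\varphi_c(t)\,dt$. In terms of the successive positions $x_1,\dots,x_{n-1}$ of the walk,
$$Z(c)=\int_{(0,\infty)^{n-1}}\bar F(x_1-c+z)\prod_{l=1}^{n-2}f(x_{l+1}-x_l-c)\ \bar F(x_{n-1}+c+z)\,dx .$$
This is positive and finite. Since $f$ is even, the substitution $x_l\mapsto x_{n-l}$ shows that $Z(c)=Z(-c)$.

*Step 3: a likelihood ratio comparison.* From now on $c>0$. For nonnegative functions, write $\varphi\preceq\psi$ if $\varphi(t)\psi(t')\ge\varphi(t')\psi(t)$ whenever $t<t'$. Two such relations can be multiplied. The operator $K\varphi(t)=\int f(x-t)\varphi(x)\,dx$ also preserves the relation for bounded functions. Indeed, $K\varphi(t)K\psi(t')-K\varphi(t')K\psi(t)$ equals
$$\iint_{x<x'}\big[f(x-t)f(x'-t')-f(x-t')f(x'-t)\big]\big[\varphi(x)\psi(x')-\varphi(x')\psi(x)\big]\,dx\,dx',$$
which is nonnegative by (4.1).

We have $1\{t>-lc\}\preceq1\{t>lc\}$. Log-concavity of $\bar F$ gives $\bar F(t+nc+z)\preceq\bar F(t-nc+z)$. Backward induction on $l$ now yields $\varphi_c\preceq\varphi_{-c}$.

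Thus the probability density $\bar F(t+z)\varphi_c(t)/Z(c)$ is smaller in likelihood ratio order, and hence stochastically smaller, than the corresponding density for $-c$. By Step 2 the normalizing constants agree. Therefore
$$\int g\varphi_c\le\int g\varphi_{-c}\quad\text{whenever $g\ge0$ and $g(t)/\bar F(t+z)$ is nondecreasing.}\tag{4.3}$$

*Step 4: the start of the excursion.* We claim that $g_c\le g_{-c}$ and that $g_c/\bar F$ is nondecreasing. For $a=0$ this says only that the hazard rate $f/\bar F$ is nondecreasing.

For $a\ge1$, the density $f^{*a}$ is even and nonincreasing on $[0,\infty)$. So $f^{*a}(x+ac)\le f^{*a}(x-ac)$ for $x\ge0$, which gives $g_c\le g_{-c}$. Moreover, there is a finite positive measure $\mu$ with $f^{*a}(x+ac)=\mu((x,\infty))$ for $x\ge0$. Hence
$$\frac{g_c(t)}{\bar F(t)}=\int_0^\infty\Big(1-\frac{\bar F(t+x)}{\bar F(t)}\Big)\,d\mu(x),$$
which is nondecreasing in $t$. This proves the claim.

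Since $\bar F(t)/\bar F(t+z)$ is also nondecreasing, (4.3) applies to $g=g_c$. We conclude that
$$\int g_c\varphi_c\le\int g_c\varphi_{-c}\le\int g_{-c}\varphi_{-c},$$
which is (4.2). ∎

Now let $Y_{jr}=\theta_j+\varepsilon_{jr}$ for $r=1,\dots,n_j$ and $j=1,\dots,m$, with sample means $\bar Y_j$. The isotonic least squares estimator is
$$\hat\theta_i=\max_a\min_b\frac{\sum_{j=a}^bn_j\bar Y_j}{\sum_{j=a}^bn_j}.$$

**Theorem 4.2.** *Let the $\varepsilon_{jr}$ be independent with a common even log-concave density. Suppose that $\theta_j\le\theta_i$ for $j<i$ and $\theta_j\ge\theta_i$ for $j>i$. Then, for all sample sizes and all $c>0$,*
$$\Pr(|\hat\theta_i-\theta_i|>c)\le\Pr(|\bar Y_i-\theta_i|>c).$$

**Proof.** Take $\theta_i=0$, and first suppose that the density is positive. Apply Lemma 2.1 to the sample means, with $\delta=\hat\theta_i$, $\delta_0=\bar Y_i$ and $\rho(t)=1\{|t|>c\}$. Condition (2.2) becomes $P_u(-c)\le P_u(c)$ and $Q_w(c)\le Q_w(-c)$.

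Fix $u$ and put $s=\max_a\sum_{j=a}^{i-1}n_ju_j\ge0$. As in (3.3),
$$P_u(t)=\Pr\Big\{\bar Y_i>t,\ \text{and }\sum_{j=i}^bn_j(\bar Y_j-t)<-s\text{ for some }b>i\Big\}.$$
List the errors of samples $i,i+1,\dots,m$ consecutively. Then $P_u(t)=\Pr_{-t}(\mathcal E)$ in the notation of Lemma 4.1, with
$$N=n_i,\qquad H=\{n_i+\dots+n_b:b>i\},\qquad s_{n_i+\dots+n_b}=s+\sum_{j=i+1}^bn_j\theta_j\ge0 .$$
Hence $P_u(-c)\le P_u(c)$. Changing the signs of all observations and reversing the order of the populations gives $Q_w(c)\le Q_w(-c)$.

For a general density, add independent $N(0,\eta^2)$ variables to the errors. The new density is even, positive and log-concave. As $\eta\to0$, both estimators converge almost surely. Their limits have no atoms, so the inequality passes to the limit. ∎

## 5. An exact risk study

Two populations with equal parameters already show that the conditions of Sections 3 and 4 are needed.

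**Theorem 5.1.**

*(i) Let $0<u<1<v$. The inequality*
$$\Pr(u\le\hat\sigma_i/\sigma_i\le v)\ge\Pr(u\le\tilde\sigma_i/\sigma_i\le v)$$
*holds for all $m$ and $i$, all integer shapes and all ordered scales if and only if $L_2(u)=L_2(v)$.*

*(ii) For $\gamma>0$, the inequality of Theorem 3.3 holds for all $m$ and $i$, all integer shapes and all ordered scales if and only if $\gamma\le2$.*

*(iii) If $m=2$, $\sigma_1=\sigma_2$ and $\alpha_1<1$, then $\hat\sigma_2$ has strictly larger mean squared error than $\tilde\sigma_2$.*

*(iv) For every $\beta>0$, the conclusion of Theorem 4.2 fails for the even unimodal density $f_\beta(x)=\frac12(1+|x|/\beta)^{-\beta-1}$. These densities converge to the Laplace density as $\beta\to\infty$.*

**Proof.** Sufficiency in (i) and (ii) is given by Theorems 3.2 and 3.3. For the remaining scale claims take $m=2$ and $\sigma_1=\sigma_2=1$, and use (2.3) on the original scale.

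If $i=2$ and $(\alpha_1,\alpha_2)=(1,n)$, then $P\equiv0$ and
$$Q(x)=\Pr\{S_2<nx,\ S_1+S_2>(n+1)x\}=\frac{n^n}{n!}\,x^ne^{-(n+1)x}.\tag{5.1}$$
If $i=1$ and $(\alpha_1,\alpha_2)=(n,1)$, then $Q\equiv0$ and
$$P(x)=\frac{(xe^{-x})^n}{(n-1)!}\int_0^1(n+r)^{n-1}(e^{-xr}-e^{-x})\,dr.\tag{5.2}$$

(i) The coverage inequality requires $Q(u)\ge Q(v)$ in (5.1) and $P(v)\ge P(u)$ in (5.2). Note that $1\le(1+r/n)^{n-1}\le e$ for $0\le r\le1$. Taking $n$th roots and letting $n\to\infty$ gives $ue^{-u}\ge ve^{-v}$ from the first requirement and the reverse from the second. So $L_2(u)=L_2(v)$.

(ii) By (5.1), the risk difference is a positive multiple of (3.8) with $A=n+1$. This is positive for $\gamma>2$.

(iii) Put $A=\alpha_1+\alpha_2$. For $\alpha_1<1$, formula (3.5) shows that $z^{1-\alpha_1}R_1(z)$ is strictly increasing. In (3.6) we have $B_1=0$, so $Q(x)$ is $x^{A-1}e^{-Ax}$ times a strictly increasing function. Since $\int x^{A-1}e^{-Ax}\,dL_1(x)=0$, inequality (3.4) gives $\int Q\,dL_1>0$.

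(iv) Take $m=2$, $n_1=n_2=1$ and $\theta_1=\theta_2=0$, and write $f=f_\beta$. The estimator $\hat\theta_1=\min\{\bar Y_1,(\bar Y_1+\bar Y_2)/2\}$ has the continuous density $f(x)\bar F(x)+f^{*2}(2x)$. Its value at $0$ is
$$\frac14+\int f^2=\frac14+\frac{\beta}{2(2\beta+1)}<\frac12=f(0).$$
So the inequality of Theorem 4.2 fails for small $c$. ∎

**Remark 5.1.** The gains can be large even in the equality case of Theorem 3.3. If all shapes and scales equal $1$, Corollary 3.3 of Soloff, Guntuboyina and Pitman (2019) gives
$$\sum_{i=1}^mE(\hat\sigma_i-1)^2=1+\frac12+\dots+\frac1m .$$
By Theorem 3.3 the last component contributes exactly $1$. The other $m-1$ components together contribute less than $\ln m$, against $m-1$ for the unrestricted estimators.

## 6. Concluding remarks

Componentwise improvement by pooling does not depend on normality or on the number of populations. For ordered exponential scales it holds for every positive power and every loss satisfying (A1) and (A2). The restricted MLE is stochastically better in entropy loss, and likelihood ratio intervals are the only ones in Theorem 5.1(i) whose coverage always improves. For location parameters, least squares has Kelly's property throughout the symmetric log-concave class.

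We do not claim that these estimators are admissible. For a general partial order, our estimators use the linear arrangement (1.1) and not the projection onto the whole order cone. That projection can fail componentwise even for normal means under a tree order (Lee, 1988).
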